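\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theoremA}{Theorem A}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A short proof of Simi\'c's moment inequalities]
{A short proof of Simi\'c's moment inequalities of the second and
third order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{moment inequalities; Jensen's inequality; Cauchy--Schwarz
inequality; relative divergence}
\subjclass[2020]{60E15, 26D15}

\begin{document}

\begin{abstract}
Let $X$ be a positive random variable with finite mean whose
normalized Jensen differences $\lambda_s$ are finite for $s$ in an
interval. We derive Simi\'c's four-parameter refinement of the
log-convexity of $\lambda_s$ on that interval from Taylor's formula
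and one application of the Cauchy--Schwarz inequality. Under the same
assumptions, the argument also proves his two conjectures, one of which
is an eight-parameter inequality of the third order. We apply the
results to the relative divergence of type $s$ between strictly
positive distributions on a finite set.
\end{abstract}

\maketitle

\section{Introduction}

Jensen's inequality compares the moment $EX^s$ of a positive random
variable with the power $(EX)^s$ of its mean. The gap between them is
measured by
\[
\lambda_s:=
\begin{cases}
\dfrac{EX^s-(EX)^s}{s(s-1)}, & s\neq 0,1;\\[2mm]
\log(EX)-E(\log X), & s=0;\\
E(X\log X)-(EX)\log(EX), & s=1.
\end{cases}
\]
Our standing assumptions are that $X>0$, that $m:=EX$ is finite, and
that $I\subset\mathbb R$ is an interval on which $\lambda_s$ is finite.

Simi\'c \cite{s07} showed that $\lambda_s$ is log-convex in $s$.

\begin{theoremA}
For all $s,t\in I$,
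\[
\xi(s,t):=\lambda_s\lambda_t-\lambda_{\frac{s+t}{2}}^2\ge 0.
\]
\end{theoremA}

The main result of his later paper \cite[Theorem 3]{s15} refines this
to a four-parameter inequality for $\xi$, restated as
Theorem~\ref{t1} below. The proof given there, which is the only one we
know in the literature, has three stages. Jensen's inequality and
Theorem A show that a certain form in four variables is non-negative.
A discriminant argument then settles a three-parameter special case.
Finally, that case is used to construct values of the four variables,
involving square roots and quotients of moment expressions, at which
the form reduces to the required expression. The same paper poses two
conjectures of the third order and proves two cases of the first by
separate calculations. The abstract of the journal version \cite{s18}
still describes the first conjecture as open.

We show that the four-parameter inequality is the Cauchy--Schwarz
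inequality for the two functions
\[
x^{s/2}y^{t/2}-x^{t/2}y^{s/2}
\qquad\text{and}\qquad
x^{u/2}y^{v/2}-x^{v/2}y^{u/2},
\]
with a weight supplied by Taylor's formula. This replaces all three
stages and does not use Theorem A. Since we never divide by $\lambda$
or $\xi$, degenerate cases need no separate treatment. Repeating the
argument proves both conjectures.

The tools are classical. The functions with second derivative
$x^{s-2}$ are those used in \cite{s07,s15}. It is standard to write a
Jensen difference as an integral of the second derivative; see
\cite{ppr} for the Green function version. Lemma~\ref{l2} is the
$2\times2$ case of Andr\'eief's identity \cite{an}, the integral form
of the Cauchy--Binet formula.

There are also closely related results on matrices. Positive
semi-definiteness of matrices of Jensen differences belongs to the
theory of exponential convexity \cite{ajpr}, and Theorem~\ref{t1} could
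be deduced from it with the help of Everitt's determinant inequality
for block matrices \cite{ev}. Our proof needs neither result.
Scarlatti \cite{sc} obtains inequalities for mixed moments from Gram
matrices and orthogonal projections. He does not consider $\lambda_s$,
but his three-variable inequality has the same algebraic form as the
case $u=s$ of Theorem~\ref{t1}. Our contribution is to recognize
Simi\'c's expressions, including the conjectured ones, as inner
products of explicit functions.

\section{Results}

The standing assumptions on $X$ and $I$ apply to every statement in
this section. For $s,t,u,v\in I$ put
\begin{align*}
\Delta(s,t;u,v)&:=\xi\Bigl(\frac{s+u}{2},\frac{t+v}{2}\Bigr)
-\xi\Bigl(\frac{s+v}{2},\frac{t+u}{2}\Bigr),\\
\phi(s,t;u,v)&:=\xi(s,t)\,\xi(u,v)-\Delta(s,t;u,v)^2.
\end{align*}
We begin with the inequality of the second order.

\begin{theorem}[{Simi\'c \cite[Theorem 3]{s15}}]\label{t1}
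For all $s,t,u,v\in I$,
\[
\phi(s,t;u,v)\ge 0.
\]
\end{theorem}

The inequality of the third order is Conjecture 1 of \cite{s15}.

\begin{theorem}\label{t2}
For all $r_i,s_i,u_i,v_i\in I$, $i=1,2$,
\begin{multline*}
\phi(r_1,s_1;u_1,v_1)\,\phi(r_2,s_2;u_2,v_2)\\
\ge\bigl[\Delta(r_1,s_1;r_2,s_2)\,\Delta(u_1,v_1;u_2,v_2)\\
-\Delta(r_1,s_1;u_2,v_2)\,\Delta(u_1,v_1;r_2,s_2)\bigr]^2.
\end{multline*}
\end{theorem}

It contains the two cases known before.

\begin{corollary}[{\cite[Theorems 4 and 5]{s15}}]\label{c1}
For all $r,s,u,v\in I$,
\begin{multline*}
\phi(r,s;r,v)\,\phi(r,v;s,v)\\
\ge\bigl[\Delta(r,s;r,v)\,\Delta(r,v;s,v)
-\xi(r,v)\,\Delta(r,s;s,v)\bigr]^2
\end{multline*}
and
\begin{multline*}
\phi(r,s;s,u)\,\phi(r,s;s,v)\\
\ge\bigl[\xi(r,s)\,\Delta(s,u;s,v)
-\Delta(r,s;s,v)\,\Delta(s,u;r,s)\bigr]^2.
\end{multline*}
\end{corollary}

Next fix $a\in\mathbb R$. On the interval $I_a:=\{s\in I: s+a\in I\}$
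define
\[
\sigma_a(s):=\xi(s,s+a),\qquad
\theta_a(s,t):=\sigma_a(s)\sigma_a(t)
-\sigma_a^2\Bigl(\frac{s+t}{2}\Bigr).
\]
The first assertion below is Corollary 2 of \cite{s15}, and the second
is Conjecture 2 of that paper.

\begin{theorem}\label{t3}
For all $s,t,u,v\in I_a$ we have $\theta_a(s,t)\ge0$ and
\[
\theta_a(s,t)\,\theta_a(u,v)\ge
\Bigl[\theta_a\Bigl(\frac{s+u}{2},\frac{t+v}{2}\Bigr)
-\theta_a\Bigl(\frac{s+v}{2},\frac{t+u}{2}\Bigr)\Bigr]^2.
\]
\end{theorem}

For completeness we also recover the two remaining moment theorems of
\cite{s15}. Given $p,q\ge 0$, let
\[
\tau(s,t):=\lambda_s-2\lambda_{\frac{s+t}{2}}+\lambda_t,\qquad
w(s,t):=p^2\lambda_s+2pq\lambda_{\frac{s+t}{2}}+q^2\lambda_t.
\]

\begin{theorem}[{\cite[Theorems 1 and 2]{s15}}]\label{t4}
For all $s,t,u,v\in I$,
\begin{align*}
\tau(s,t)\,\tau(u,v)&\ge
\Bigl[\tau\Bigl(\frac{s+u}{2},\frac{t+v}{2}\Bigr)
-\tau\Bigl(\frac{s+v}{2},\frac{t+u}{2}\Bigr)\Bigr]^2,\\
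w(s,t)\,w(u,v)&\ge w^2\Bigl(\frac{s+u}{2},\frac{t+v}{2}\Bigr).
\end{align*}
\end{theorem}

\section{Proofs}

The differences $\lambda_s$ are themselves the moments of a positive
measure.

\begin{lemma}\label{l1}
There is a $\sigma$-finite measure $\nu$ on $(0,\infty)$ such that
\[
\lambda_s=\int_0^\infty x^s\,d\nu(x)\qquad\text{for all }s\in I.
\]
\end{lemma}

\begin{proof}
Let $f_s(x)=x^s/(s(s-1))$ for $s\ne0,1$, and let $f_0(x)=-\log x$ and
$f_1(x)=x\log x$. In all cases $\lambda_s=Ef_s(X)-f_s(m)$ and
$f_s''(x)=x^{s-2}$. By Taylor's formula,
\[
f_s(X)-f_s(m)-f_s'(m)(X-m)=\int_J |X-x|\,x^{s-2}\,dx,
\]
where $J$ is the interval with endpoints $m$ and $X$. Take
expectations. The linear term has mean zero, so Tonelli's theorem
gives the claim with
\[
d\nu(x):=x^{-2}\,E\bigl(|X-x|\,\mathbf 1_{\{x\in J\}}\bigr)\,dx.
\]
This density is finite because $m$ is, so $\nu$ is $\sigma$-finite.
\end{proof}

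For real functions $f,g$ on a set, write
\[
(f\wedge g)(x,y):=\frac{f(x)g(y)-g(x)f(y)}{\sqrt2}.
\]

\begin{lemma}\label{l2}
Let $\mu$ be a $\sigma$-finite measure and let $f,g,h,k\in L^2(\mu)$.
Then $f\wedge g$ and $h\wedge k$ lie in $L^2(\mu\otimes\mu)$, and
\[
\ip{f\wedge g}{h\wedge k}=\ip fh\ip gk-\ip fk\ip gh.
\]
\end{lemma}

\begin{proof}
Multiply out $(f\wedge g)(h\wedge k)$. Each of the four terms is an
integrable function of $x$ times an integrable function of $y$. Two of
them integrate to $\frac12\ip fh\ip gk$ and two to
$-\frac12\ip fk\ip gh$. The case $(h,k)=(f,g)$ gives square
integrability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
By Lemma~\ref{l1}, the functions $e_s(x):=x^{s/2}$, $s\in I$, lie in
$L^2(\nu)$ and satisfy
\begin{equation}\label{e1}
\ip{e_s}{e_u}=\lambda_{\frac{s+u}{2}}.
\end{equation}
Hence, by Lemma~\ref{l2},
\begin{equation}\label{e2}
\ip{e_s\wedge e_t}{e_u\wedge e_v}
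=\lambda_{\frac{s+u}{2}}\lambda_{\frac{t+v}{2}}
-\lambda_{\frac{s+v}{2}}\lambda_{\frac{t+u}{2}}
=\Delta(s,t;u,v).
\end{equation}
The last equality holds because the two terms
$\lambda^2_{(s+t+u+v)/4}$ in $\Delta$ cancel. Taking $(u,v)=(s,t)$
gives $\|e_s\wedge e_t\|^2=\xi(s,t)$. The Cauchy--Schwarz inequality
for \eqref{e2} therefore reads
\[
\Delta(s,t;u,v)^2\le\xi(s,t)\,\xi(u,v).\qedhere
\]
\end{proof}

\begin{remark}
The proof also identifies the cases of equality. If $X$ is not almost
surely constant, then $\phi(s,t;u,v)=0$ exactly when $s=t$, $u=v$ or
$\{s,t\}=\{u,v\}$. Indeed, equality means that $e_s\wedge e_t$ and
$e_u\wedge e_v$ are linearly dependent in $L^2(\nu\otimes\nu)$, which
is clear in these three cases. For the converse, choose $b>m$ with
$P(X>b)>0$. The density of $\nu$ is positive on $(m,b)$, so by
continuity a linear dependence holds at every point of $(m,b)^2$.
Outside the three cases, the two functions involve four distinct
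monomials $x^\alpha y^\beta$, and these are linearly independent on
$(m,b)^2$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t2}]
Put $A_i=e_{r_i}\wedge e_{s_i}$ and $B_i=e_{u_i}\wedge e_{v_i}$.
Lemma~\ref{l2} with $\mu=\nu\otimes\nu$ gives
\[
\ip{A_i\wedge B_i}{A_j\wedge B_j}
=\ip{A_i}{A_j}\ip{B_i}{B_j}-\ip{A_i}{B_j}\ip{B_i}{A_j}.
\]
By \eqref{e2}, the right side equals $\phi(r_i,s_i;u_i,v_i)$ when
$j=i$, and it equals the bracket in the theorem when $(i,j)=(1,2)$.
Apply the Cauchy--Schwarz inequality to $A_1\wedge B_1$ and
$A_2\wedge B_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
In Theorem~\ref{t2}, take the quadruples $(r_i,s_i,u_i,v_i)$ to be
$(r,s,r,v)$ and $(r,v,s,v)$ for the first inequality, and $(r,s,s,u)$
and $(r,s,s,v)$ for the second. Then use $\Delta(s,t;s,t)=\xi(s,t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
For $s\in I_a$ put $g_s=e_s\wedge e_{s+a}$. Since $\xi$ vanishes when
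its arguments coincide, \eqref{e2} gives
\[
\ip{g_s}{g_u}=\Delta(s,s+a;u,u+a)=\sigma_a\Bigl(\frac{s+u}{2}\Bigr).
\]
This is \eqref{e1} with $\sigma_a$ in place of $\lambda$. As in
\eqref{e2}, Lemma~\ref{l2} now yields
\[
\ip{g_s\wedge g_t}{g_u\wedge g_v}
=\theta_a\Bigl(\frac{s+u}{2},\frac{t+v}{2}\Bigr)
-\theta_a\Bigl(\frac{s+v}{2},\frac{t+u}{2}\Bigr).
\]
In particular $\theta_a(s,t)=\|g_s\wedge g_t\|^2\ge0$, and the second
assertion is the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
By \eqref{e1}, we have $\tau(s,t)=\|e_s-e_t\|^2$ and
$w(s,t)=\|pe_s+qe_t\|^2$, and also
\begin{align*}
\ip{e_s-e_t}{e_u-e_v}
&=\tau\bigl(\tfrac{s+u}{2},\tfrac{t+v}{2}\bigr)
-\tau\bigl(\tfrac{s+v}{2},\tfrac{t+u}{2}\bigr),\\
\ip{pe_s+qe_t}{pe_u+qe_v}
&=w\bigl(\tfrac{s+u}{2},\tfrac{t+v}{2}\bigr)
+pq\,\tau\bigl(\tfrac{s+v}{2},\tfrac{t+u}{2}\bigr).
\end{align*}
Both terms on the right of the second line are non-negative, so the
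Cauchy--Schwarz inequality gives both assertions.
\end{proof}

\section{Applications in Information Theory}

Let $p=(p_i)$ and $q=(q_i)$ be strictly positive probability
distributions on a finite set. Following \cite[Section 4]{s15}, let
$X=p_i/q_i$, where the index $i$ is drawn according to $q$. Then
$EX=1$, we may take $I=\mathbb R$, and $\lambda_s$ is the relative
divergence of type $s$,
\[
K_s(p\|q)=\frac{\sum_i p_i^sq_i^{1-s}-1}{s(s-1)}\qquad(s\ne0,1).
\]
At $s=1$ and $s=0$ it equals the Kullback--Leibler divergences
$K(p\|q)$ and $K(q\|p)$, respectively. We have
$K_{1-s}(p\|q)=K_s(q\|p)$ and $K_{1/2}(p\|q)=2H^2$, where
$H^2=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$.

For real $a,b$ define
\begin{align*}
Q(a)&:=K_{\frac12+a}(p\|q)\,K_{\frac12+a}(q\|p)-4H^4,\\
R(a,b)&:=Q(a+b)-Q(a-b).
\end{align*}
After a change of parameters, the second estimate in
\cite[Theorem 8]{s15} says that $R(a,b)^2\le Q(2a)Q(2b)$. It extends
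as follows.

\begin{theorem}\label{t5}
Let $p,q$ be strictly positive probability distributions on a finite
set. For all real $a_1,\dots,a_n$, the matrix
$\bigl(R(a_j,a_k)\bigr)_{j,k=1}^n$ is positive semi-definite. Moreover,
for all real $a,b,c,d$,
\begin{multline*}
\bigl[Q(2a)Q(2b)-R(a,b)^2\bigr]\bigl[Q(2c)Q(2d)-R(c,d)^2\bigr]\\
\ge\bigl[R(a,c)R(b,d)-R(a,d)R(b,c)\bigr]^2.
\end{multline*}
\end{theorem}

\begin{proof}
Put $h_a=e_{\frac12+2a}\wedge e_{\frac12-2a}$. Since
$Q(a)=\xi(\frac12+a,\frac12-a)$, formula \eqref{e2} gives
$\ip{h_a}{h_b}=R(a,b)$ and $\|h_a\|^2=Q(2a)$. The matrix is therefore
a Gram matrix. By Lemma~\ref{l2}, the displayed inequality is the
Cauchy--Schwarz inequality for $h_a\wedge h_b$ and $h_c\wedge h_d$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{an} Andr\'eief, C., \emph{Note sur une relation entre les
int\'egrales d\'efinies des produits des fonctions}, M\'em. Soc. Sci.
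Phys. Nat. Bordeaux (3) \textbf{2} (1886), 1--14.

\bibitem{ajpr} Anwar, M., Jak\v seti\'c, J., Pe\v cari\'c, J.,
Ur Rehman, A., \emph{Exponential convexity, positive semi-definite
matrices and fundamental inequalities}, J. Math. Inequal. \textbf{4}
(2010), 171--189.

\bibitem{ev} Everitt, W. N., \emph{A note on positive definite
matrices}, Proc. Glasgow Math. Assoc. \textbf{3} (1958), 173--175.

\bibitem{ppr} Pe\v cari\'c, J., Peri\'c, I., Rodi\'c Lipanovi\'c, M.,
\emph{Uniform treatment of Jensen type inequalities}, Math. Rep.
(Bucur.) \textbf{16(66)} (2014), 183--205.

\bibitem{sc} Scarlatti, S., \emph{Second order mixed moment
inequalities based on Gram matrices}, arXiv:2606.21636 (2026).

\bibitem{s07} Simi\'c, S., \emph{On logarithmic convexity for
differences of power means}, J. Inequal. Appl. (2007), Art. ID 37359,
8 pp.

\bibitem{s15} Simi\'c, S., \emph{Moment inequalities of the second and
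third order}, arXiv:1509.08519 (2015); listed on arXiv as
\emph{Refinement of some moment inequalities}.

\bibitem{s18} Simi\'c, S., \emph{Second and third order moment
inequalities for probability distributions}, Acta Math. Hungar.
\textbf{155} (2018), 518--532.

\end{thebibliography}

\end{document}
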